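# Safe Policy Learning against Adversaries under Unknown Noise: A Sharp Trade-off between Memory and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe controller for the system $s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h$ must withstand two adversaries, one attacking its reward and one attacking its constraint. The existing guarantees for this problem charge for learning $f$ and treat the law of the noise $\omega_h$ as given. We ask what it costs to learn that law.

Suppose that $f$ is known. With only an adversary, or only a constraint, Markov policies attain regret and violation $\tilde O(\sqrt T)$ in every dimension. With both, we prove that their minimax rate is $\Theta(T^{1-1/p})$ in state dimension $p\ge3$.

**Memory removes this curse of dimensionality, although the benchmark policy is memoryless.** For policies with $M$ memory states, the minimax rate is $\sqrt T+T^{1-1/p}/M^2$, up to a factor $\sqrt{\log T}$ in the first term and a constant in the second. For Markov policies, the upper bound extends to unknown $f$, where the costs of learning the dynamics and the noise add.

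## I. Introduction

Model-based reinforcement learning (RL) distinguishes epistemic uncertainty about the dynamics from aleatoric uncertainty due to noise. Regret analyses usually concentrate on the former. The noise appears harmless, since every transition supplies a fresh sample of it.

Ganguly, Pandit and Ghosh [1] recently introduced a safety-constrained problem in which an adversary $\bar\pi$ acts on the dynamics:

$$\max_{\pi\in\Pi}\ \min_{\bar\pi}J_r(\pi,\bar\pi)\quad\text{s.t.}\quad\min_{\bar\pi}J_u(\pi,\bar\pi)\ge b.\tag{1}$$

Here $\Pi$ consists of Lipschitz Markov policies. They emphasize that different adversaries may attain the two minima. Their algorithm, RHC-UCRL, evaluates candidate dynamics by expectations under the true noise law. That law is therefore known in their analysis, whereas their experiments fit it from data. We ask: *how much of the noise law must be learned in order to solve (1)?*

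To see why the two adversaries matter, consider a drone that is displaced by an adversary's push and by a gust of wind. Suppose that responding more weakly than the push loses reward, while responding more strongly is unsafe. A memoryless controller sees only the sum of the push and the gust, and needs the fine structure of the gust distribution to separate them. A controller that remembers the push needs no such knowledge.

Two classical arguments give upper bounds from $n$ noise samples. Estimating the law in Wasserstein distance gives error $n^{-1/p}$. Approximating each reward–utility frontier by $M$ points, and remembering one of them, gives error about $n^{-1/2}+M^{-2}$. One might expect the better of the two to be optimal. We show that the terms $n^{-1/p}$ and $M^{-2}$ *multiply*.

**Main Contributions.**

1. We prove that a learner whose policies have $M$ memory states incurs regret plus violation $\Omega(\sqrt T+T^{1-1/p}/M^2)$, even when $f$ is known. The second term disappears if either the adversary or the constraint is removed.
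2. We match this bound for every $M$. The main ingredient is the Nested Promise Lists (NPL) algorithm, which allocates memory across spatial scales so that the dominant increments of a chaining argument shrink by a factor $M^2$.
3. For unknown $f$ and the policy class of [1], we obtain regret and violation $O(\beta_T\sqrt{T\Gamma_T}+T^{1-1/p})$. The second term cannot be improved.

### A. Related Literature

**Optimistic model-based RL:** RHC-UCRL builds on H-UCRL [2] and RH-UCRL [3]. All three define their optimistic values using the true noise law.

**Learning the noise law:** Zhou, Song and Yüksel [4] bound the loss caused by an empirical noise law. They obtain parametric rates under regularity conditions, and also treat learned dynamics. Wang et al. [5] prove minimax rates with dimension-free exponents for distributionally robust control, and [6] studies fast rates. These works have a single criterion. To our knowledge, neither the curse of dimensionality caused by a robust constraint nor its trade-off with memory was known.

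**Memory under robust constraints:** In robust constrained MDPs, Markov policies can be suboptimal [7] and NP-hard to optimize [8]. In multi-objective stochastic games, strategies are built by set-valued dynamic programming, with a randomly updated promised payoff as memory [9], [10]. We borrow that construction. In those works, memory enlarges the set of achievable payoffs. Its role here is statistical, since a memoryless policy has zero regret when the model is known.

**Techniques:** We use Dudley's approximation of convex sets [11] and multiscale chaining of the kind in [12]. The new step is to nest the approximations so that they damp the chain. The result for unknown $f$ uses Lipschitz confidence sets [2, App. H.3], residuals [4], an exploring adversary [3], and model uncertainty as an exploration reward [13].

## II. Problem Formulation

Fix $p\ge3$, $H\ge2$ and $L\ge2$. Throughout, $c$ and $C$ denote positive constants that depend only on $(p,H,L)$ and may change from line to line. Norms are Euclidean, and vector inequalities are coordinatewise.

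Let $\mathcal S=[-2,2]^p$ and $\mathcal Y=[-1,1]^p$. The action sets $\mathcal A,\bar{\mathcal A}$ are compact subsets of Euclidean spaces. Each episode starts at a fixed $s_0$ and follows

$$s_{h+1}=f(s_h,a_h,\bar a_h)+\omega_h,\qquad h=0,\dots,H-1,$$

where $f$ takes values in $\mathcal Y$. The reward $r$ and utility $u$ are known and take values in $[0,1]$. Write $g=(r,u)$ and

$$(J_r,J_u)=\mathbb E\sum_{h<H}g(s_h,a_h,\bar a_h).$$

The adversary may use the entire history and the current action $a_h$. Its action is observed after it is played. Put $\underline J_r(\pi)=\inf_{\bar\pi}J_r(\pi,\bar\pi)$, and define $\underline J_u$ likewise. Let $\Pi$ be the set of $L$-Lipschitz maps $\mathcal S\to\mathcal A$.

**Assumption 1.** The functions $f,r,u$ are $L$-Lipschitz in each argument. The vectors $\omega_h$ are i.i.d. from an unknown mean-zero law $\nu$ on $\mathcal Y$. Problem (1) has a solution $\pi^*\in\Pi$.

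Bounded noise is sub-Gaussian, so our lower bounds also apply to the noise model of [1]. For a law $Q$ and a function $\varphi$, we write

$$(Q\varphi)(y)=\int\varphi(y+\omega)\,Q(d\omega).$$

**Policies with memory.** An *$M$-mode policy* consists of Markov rules $\pi_h(\cdot\mid s,m)$, for $m=1,\dots,M$, and a supervisor. On seeing $s_h$, the supervisor selects a mode $m_h$, possibly at random. The action is then drawn from $\pi_h(\cdot\mid s_h,m_h)$. The case $M=1$ contains all Markov policies, including randomized, time-dependent and discontinuous ones.

Our lower bound lets the supervisor read the whole history. Our algorithm's supervisor reads only $(h,m_{h-1},s_{h-1},\bar a_{h-1},s_h)$, so it is an automaton with $M$ memory states that reads transitions. The result thus holds under either definition.

**Learning Metric.** In episode $t$, the learner uses all past data to select an $M$-mode policy $\pi_t$ and a training adversary $\bar\pi_t$, and observes one trajectory. We measure

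$$R_T=\sum_{t\le T}\big[\underline J_r(\pi^*)-\underline J_r(\pi_t)\big]_+,\qquad V_T=\sum_{t\le T}\big[b-\underline J_u(\pi_t)\big]_+ .$$

Violation is measured against the worst adversary, as (1) requires. In [1] it is measured against $\bar\pi_t$. Our upper bounds cover that weaker metric. Our lower bound needs the worst-case one, since a learner can conceal an unsafe policy by selecting a cooperative $\bar\pi_t$.

**Statistical Model.** To isolate the cost of the noise, we take $f$ to be known, except in Theorem 2. That theorem uses the calibrated model of [1]. Write $z_{h,t}=(s_{h,t},a_{h,t},\bar a_{h,t})$.

**Assumption 2.** Before episode $t$, the learner has functions $\mu_{t-1},\sigma_{t-1}$ and a number $\beta_t$, nondecreasing in $t$. With probability at least $1-\delta$, the bound $|f-\mu_{t-1}|\le\beta_t\sigma_{t-1}$ holds coordinatewise, everywhere and for all $t$. Moreover, $\sum_{t\le T}\sum_{h<H}\|\sigma_{t-1}(z_{h,t})\|^2\le\Gamma_T$.

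## III. The Nested Promise Lists Algorithm

Since $f$ is known, every transition reveals its noise vector. NPL takes $H+1$ independent batches of $n\ge2$ noise vectors and an integer $K\ge1$. It returns a policy with $O(K)$ modes whose error is of order

$$\epsilon=\sqrt{\frac{\log n}{n}}+\frac{n^{-1/p}}{K^2}.$$

### A. Set-Valued Policy Evaluation

**Discretization.** Let $\mathcal S_n$ and $\mathcal Y_n$ be the intersections of $\mathcal S$ and $\mathcal Y$ with $n^{-1}\mathbb Z^p$. Let $\mathcal A_n,\bar{\mathcal A}_n$ be finite $1/n$-nets of the action sets. Brackets $[\cdot]$ denote rounding to the nearest point of the relevant set, with a fixed tie-breaking rule. The policy tracks a *shadow state* in $\mathcal S_n$:

$$x_0=[s_0],\qquad x_{h+1}=\big[f(x_h,a_h,[\bar a_h])\big]+[\omega_h].$$

Let $P$ be the law of $[\omega]$, and let $\hat P_0,\dots,\hat P_H$ be its empirical versions from the batches.

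**Promises.** A *promise* $w\in\mathbb R^2$ specifies a reward and a utility still to be delivered. Its *balance* is $w^{(1)}-w^{(2)}$. Subtracting a multiple of $\mathbf 1=(1,1)$ preserves the balance.

Let $\Theta$ be the probability simplex in $\mathbb R^2$ and $\Theta_n=\Theta\cap n^{-1}\mathbb Z^2$. A *list map* $\Lambda$ assigns a finite nonempty set of promises to each $x\in\mathcal S_n$. Put

$$\Lambda^\theta(x)=\max_{w\in\Lambda(x)}\theta\cdot w,\qquad d(\Lambda,\tilde\Lambda)=\max_{x\in\mathcal S_n,\ \theta\in\Theta}\big|\Lambda^\theta(x)-\tilde\Lambda^\theta(x)\big|.$$

For a law $Q$ on $\mathcal Y_n$, the backup $\mathcal B_Q\Lambda(x)$ is the set of $w$ for which some *witness* $a\in\mathcal A_n$ satisfies

$$\theta\cdot\big(w-g(x,a,\bar a)\big)\le(Q\Lambda^\theta)\big([f(x,a,\bar a)]\big)\quad\text{for all }\bar a\in\bar{\mathcal A}_n,\ \theta\in\Theta.\tag{2}$$

This set is nonempty, closed, downward closed and bounded above. It grows with $\Lambda$, and (2) gives

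$$\mathcal B_Q\Lambda(x)-d(\Lambda,\tilde\Lambda)\mathbf 1\subseteq\mathcal B_Q\tilde\Lambda(x).\tag{3}$$

**Thinning.** For such a set $F$ and a compact interval $I$, let $F|_I$ be the set of points of $F$ with balance in $I$. Lemma 2 provides a set $N=\mathrm{Thin}(F,I,k)\subseteq F|_I$ of at most $33k$ points such that

$$\theta\cdot w\le\max_{w'\in N}\theta\cdot w'+|I|/k^2\quad\text{for all }w\in F|_I,\ \theta\in\Theta.\tag{4}$$

We fix one such set for each triple $(F,I,k)$.

**Sketches.** A sketch is a multiscale guess of the balance of the value of $\pi^*$. With $L_v$ from Lemma 1, set

$$J=\lceil p^{-1}\log_2n\rceil,\qquad\rho_0=2H+16L_v\sqrt p,\qquad\rho_j=2^{-j}\rho_0.$$

At level $j$, partition $\mathcal S$ into $2^{jp}$ dyadic cubes. For every $h<H$ and $0\le j\le J$, a *sketch* assigns to each level-$j$ cube an interval of length $\rho_j$. At level $0$ the interval is $[-\rho_0/2,\rho_0/2]$. Every other interval is the left, middle or right half of its parent cube's interval. Write $I_{h,j}(x)$ for the interval of the cube containing $x$. Levels $0,\dots,j$ of a sketch can be chosen in at most $\exp(C2^{jp})$ ways.

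**Nested lists.** Let $k_j=\lceil K2^{-(J-j)/8}\rceil$. Let $j_0$ be the largest $j\in\{0,\dots,J\}$ with $k_j=1$, or $0$ if there is none. Given a sketch, set $\Lambda_{H,j}\equiv\{0\}$ and define, backwards in $h$,

$$
\begin{aligned}
F_{h,j}&=\mathcal B_{\hat P_h}\Lambda_{h+1,j},\\
N_{h,j}(x)&=\mathrm{Thin}\big(F_{h,j}(x),I_{h,j}(x),k_j\big),\\
\Lambda_{h,j}(x)&=\begin{cases}N_{h,j}(x),&j\le j_0,\\ \Lambda_{h,j-1}(x)\cup N_{h,j}(x),&j>j_0.\end{cases}
\end{aligned}\tag{5}
$$

The union is the essential step. Because the coarser promises remain available, level $j$ of the sketch can change a value by only $O(\rho_j/k_j^2)$. The many fine-scale choices therefore have little ability to overfit the data.

### B. The NPL Algorithm

**Algorithm 1 (NPL).**

*Planning.*

1. Compute (5) for every sketch.
2. Choose a sketch and a point $\hat w\in\operatorname{conv}\Lambda_{0,J}(x_0)$ maximizing $\hat w^{(1)}$ subject to $\hat w^{(2)}\ge b-C_1\epsilon$, where $C_1$ is from Lemma 5. If there is none, return any Markov policy. Write $\Lambda_h=\Lambda_{h,J}$ for the chosen sketch.
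3. For each $\theta\in\Theta_n$, fix $\phi_{h,\theta}(x)\in\arg\max_{w\in\Lambda_h(x)}\theta\cdot w$.

*Execution.* Draw $w_0\in\Lambda_0(x_0)$ with mean $\hat w$. For $h=0,\dots,H-1$:

4. Play a fixed witness $a_h$ of $w_h\in F_{h,J}(x_h)$. One exists by Lemma 3.
5. Observe $\bar a_h$. Set $y=[f(x_h,a_h,[\bar a_h])]$ and $\zeta=w_h-g(x_h,a_h,[\bar a_h])$.
6. Choose a distribution $q$ on $\Theta_n$ maximizing the smaller coordinate of $\sum_\theta q(\theta)(\hat P_H\phi_{h+1,\theta})(y)-\zeta$.
7. Draw $\theta\sim q$, observe $s_{h+1}$, and set $w_{h+1}=\phi_{h+1,\theta}(x_{h+1})$.

The mode records the offset $x_h-[s_h]$ and the index of $w_h$ in $\Lambda_h(x_h)$. Together with $s_h$, these determine $a_h$. By Lemmas 1 and 3, there are at most $C_2K$ modes, where $C_2$ depends only on $(p,H,L)$.

## IV. Theoretical Results

Define the minimax cost

$$\mathfrak R(T,M)=\sup_{(\mathcal A,\bar{\mathcal A},f,r,u,b,s_0)}\ \inf_{\text{learner}}\ \sup_\nu\ \mathbb E[R_T+V_T].$$

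The suprema are subject to Assumption 1. The learner knows everything except $\nu$ and plays $M$-mode policies.

**Theorem 1.** *For all $T\ge2$ and $M\ge1$,*

$$c\left(\sqrt T+\frac{T^{1-1/p}}{M^2}\right)\le\mathfrak R(T,M)\le C\left(\sqrt{T\log T}+\frac{T^{1-1/p}}{M^2}\right).$$

Thus Markov policies have rate $\Theta(T^{1-1/p})$. Up to logarithmic factors, $T^{1/4-1/(2p)}$ modes are necessary and sufficient for the rate $\sqrt T$. For example, when $p=4$, using $T^{1/8}$ modes reduces the cost from $T^{3/4}$ to $O(\sqrt{T\log T})$. With the same memory, both classical arguments from the introduction give $T^{3/4}$.

The dependence on dimension requires both ingredients of (1). The unconstrained case below is in the spirit of [4], [5].

**Proposition 1.** *Let $f$ be known. If $b=0$ or $|\bar{\mathcal A}|=1$, a learner with $M=1$ attains $\mathbb E[R_T+V_T]\le C\sqrt{T\log T}$.*

Finally, let both $f$ and $\nu$ be unknown.

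**Theorem 2.** *Under Assumptions 1 and 2, there is a learner playing $\pi_t\in\Pi$ such that, with probability at least $1-3\delta$,*

$$R_T+V_T\le C\Big(\beta_T\sqrt{T\Gamma_T}+T^{1-1/p}+\sqrt{T\log(T/\delta)}\Big).$$

By Theorem 1, the middle term is necessary even when $\Gamma_T=0$. Theorem 2 and the lower bound of Theorem 1 also hold when the adversaries are restricted to $L$-Lipschitz Markov policies, as in [1].

These results are statistical. NPL enumerates exponentially many sketches, and the constants may grow exponentially with $H$, as they do in [1]. All proofs are in the Appendix.

## V. A Hard Instance

In place of experiments, we give the instance behind the lower bound. It formalizes the drone example.

**Dynamics.** Let $N=2HT$, $\ell=1/(32\lceil N^{1/p}\rceil)$ and $\mathcal A=\bar{\mathcal A}=[0,\ell]$. The second state coordinate serves as a clock. With clipping to $[0,1]$, define

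$$\chi_0(s)=\mathrm{clip}\big(2s^{(2)}-\tfrac12\big),\qquad\chi_1(s)=\mathrm{clip}\big(\tfrac32-2|s^{(2)}|\big).$$

Let $e_1,\dots,e_p$ be the standard basis. Set $s_0=e_2$, $b=H/2$, and

$$f=\bar a\,e_1-(1-\chi_0)e_2,\qquad r=\tfrac12+\chi_1a-\chi_0\bar a,\qquad u=\tfrac12-\frac{\chi_1a^2-\chi_0\bar a^2}{2\ell}.$$

These functions have the required ranges and are $2$-Lipschitz in each argument.

**Noise.** Choose distinct points $y_1,\dots,y_N\in4\ell\mathbb Z^p\cap(0,1/8]^p$. For $\xi\in[-\ell,\ell]^N$, let $\nu_\xi$ be uniform on the $2N$ points $\pm(y_i+\xi_ie_1)$.

Along every trajectory, $\chi_0(s_h)=\mathbb 1\{h=0\}$ and $\chi_1(s_h)=\mathbb 1\{h=1\}$. Hence

$$J_r=\frac H2+\mathbb E[a_1-\bar a_0],\qquad J_u=\frac H2-\frac{\mathbb E[a_1^2-\bar a_0^2]}{2\ell}.\tag{6}$$

The reward adversary bounds the mean of $a_1$ from below. The constraint adversary bounds its second moment from above. Together they force $a_1$ to reproduce $\bar a_0$.

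A Markov policy that knows $\xi$ can read $\bar a_0$ from $s_1$. Near a point $\pm y_i$ whose offset $\xi_i$ has never been observed, a learner must instead quantize $\bar a_0$ with its $M$ modes.

The coordinates of this noise are dependent. This is allowed in [1], but excluded in [3].

## VI. Conclusions and Future Work

Under an adversary and a safety constraint, an unknown noise law imposes a curse of dimensionality on Markov policies. Giving the policy $M$ memory states divides this cost by order $M^2$, and by no more, until the parametric rate is reached.

We have not determined the trade-off for $M>1$ when $f$ is also unknown, because NPL relies on exact residuals. Efficient planning and the remaining factor $\sqrt{\log T}$ are also open.

## Appendix: Proofs

We use the following form of the minimax theorem. For a finite set $Z\subset\mathbb R^2$ and $\zeta\in\mathbb R^2$,

$$\max_{z\in Z}\theta\cdot z\ge\theta\cdot\zeta\ \text{ for all }\theta\in\Theta\quad\Longrightarrow\quad z\ge\zeta\ \text{ for some }z\in\operatorname{conv}Z.\tag{7}$$

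For $\pi\in\Pi$, define $v_H=0$ and

$$v_h(s)=\min_{\bar a}\big\{g(s,\pi(s),\bar a)+(\nu v_{h+1})(f(s,\pi(s),\bar a))\big\},\tag{8}$$

with a separate minimum in each coordinate. Dynamic programming for the adversary gives $v_0(s_0)=(\underline J_r(\pi),\underline J_u(\pi))$.

**Lemma 1.** *Both coordinates of every $v_h$ are $L_v$-Lipschitz, where $L_v$ depends only on $(H,L)$. Along every trajectory, $\|x_h-s_h\|\le C/n$, and the offset $x_h-[s_h]$ lies in a fixed set of at most $C$ points.*

*Proof.* By (8), the Lipschitz constants satisfy $L_h\le L(1+L)(1+L_{h+1})$, with $L_H=0$. Next, $\|x_0-s_0\|\le\sqrt p/n$ and

$$\|x_{h+1}-s_{h+1}\|\le L\|x_h-s_h\|+(L+2\sqrt p)/n.$$

Thus $\|x_h-s_h\|\le C/n$, and $n(x_h-[s_h])$ is an integer vector of norm at most $C$. ∎

**Lemma 2** (Adapted from [11]). *Let $F\subset\mathbb R^2$ be nonempty, closed, downward closed and bounded above. Let $I$ be a compact interval of length $\rho>0$, and let $k\ge1$ be an integer. Some $N\subseteq F|_I$ with $|N|\le33k$ satisfies (4). Moreover, the coordinate sum of each point of $N$ is within $\rho$ of the maximum coordinate sum over $F|_I$.*

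*Proof.* Downward closure makes $F|_I$ nonempty. Let $w^\circ$ maximize the coordinate sum on it, and let $X\subseteq F|_I$ consist of the points whose sum is within $\rho$ of this maximum. Balances in $F|_I$ differ by at most $\rho$, so $w^\circ$ dominates every point of $F|_I\setminus X$. It therefore suffices to prove (4) on $X$.

The compact set $X$ lies in a square of side $\rho/\sqrt2$. If its convex hull is a point or a segment, take the endpoints. Otherwise, the hull has perimeter less than $3\rho$. Mark $3k$ equally spaced points on its boundary. Also mark one support point for each of $8k$ equally spaced normal directions.

An arc between consecutive marks has length at most $\rho/k$ and turns by at most $\pi/(4k)$. It therefore lies within $\rho/k^2$ of its chord. So $\operatorname{conv}X$ lies within $\rho/k^2$ of the convex hull of the marks.

Each of the at most $11k$ marks is a convex combination of three points of $X$. Let $N$ collect these points. Since $\|\theta\|\le1$, (4) follows. ∎

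**Lemma 3.** *For every sketch and every realization of the batches:*

*(a) $|\Lambda_{h,J}(x)|\le CK$ and $\Lambda_{h,J}(x)\subseteq F_{h,J}(x)$ for $h<H$;*

*(b) all points of all lists have norm at most $C$;*

*(c) $d(\Lambda_{h,j},\Lambda_{h,j-1})\le(H-h)\rho_{j-1}/k_{j-1}^2$ for $1\le j\le J$.*

*Proof.* (a) If $k_j\ge2$, then $k_j\le2K2^{-(J-j)/8}$. At most one $j\ge j_0$ has $k_j=1$. Hence $\sum_{j\ge j_0}k_j\le CK$. The lists increase with $j$ from level $j_0$ onward, so $N_{h,j}\subseteq F_{h,j}\subseteq F_{h,J}$ for $j\ge j_0$.

(b) Suppose that the lists at step $h+1$ lie in $[-D,D]^2$. By (2),

$$-D\mathbf 1\in F_{h,j}(x)\subseteq(-\infty,D+1]^2.$$

Lowering one coordinate of $-D\mathbf 1$ by at most $\rho_0$ puts its balance in $I_{h,j}(x)$. By Lemma 2, every point of $N_{h,j}(x)$ then has coordinate sum at least $-2D-2\rho_0$. Its coordinates are also at most $D+1$. Backward induction over the $H$ steps proves (b).

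(c) We use backward induction, the case $h=H$ being trivial. Put $d'=d(\Lambda_{h+1,j},\Lambda_{h+1,j-1})$ and take $w\in N_{h,j}(x)$. By (3), $w-d'\mathbf 1\in F_{h,j-1}(x)$. The balance of this point lies in $I_{h,j}(x)\subseteq I_{h,j-1}(x)$. Hence (4) gives

$$N_{h,j}^\theta(x)\le\Lambda_{h,j-1}^\theta(x)+d'+\rho_{j-1}/k_{j-1}^2.$$

If $j>j_0$, this proves the claim, because $\Lambda_{h,j}=\Lambda_{h,j-1}\cup N_{h,j}$.

If $j\le j_0$, then $k_j=k_{j-1}=1$, and we also need the reverse inequality. Take $w\in N_{h,j-1}(x)$. By (3), $w-d'\mathbf 1\in F_{h,j}(x)$. Lowering one coordinate by at most $\rho_j$ moves its balance into $I_{h,j}(x)$. By (4),

$$N_{h,j-1}^\theta(x)\le N_{h,j}^\theta(x)+d'+2\rho_j,$$

and $2\rho_j=\rho_{j-1}/k_{j-1}^2$. ∎

**Lemma 4.** *With probability at least $1-1/n$, for all sketches, $h<H$, $y\in\mathcal Y_n$ and $\theta\in\Theta_n$,*

$$\big|(\hat P_h\Lambda_{h+1,J}^\theta)(y)-(P\Lambda_{h+1,J}^\theta)(y)\big|\le C\epsilon.$$

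*Proof.* Fix $h$ and condition on batches $h+1,\dots,H-1$, which are independent of $\hat P_h$. Then $\Lambda_{h+1,j}$ is determined by levels $0,\dots,j$ of the sketch. Write

$$\Lambda_{h+1,J}^\theta=\Lambda_{h+1,0}^\theta+\sum_{j=1}^J\big(\Lambda_{h+1,j}^\theta-\Lambda_{h+1,j-1}^\theta\big),$$

and evaluate each term at $y+\omega$.

As the sketch, $y$ and $\theta$ vary, the first term ranges over at most $n^C$ functions of $\omega$, each bounded by $C$. The $j$th increment ranges over at most $n^C\exp(C2^{jp})$ functions. By Lemma 3(c), each of these is bounded by $C2^{-j}/k_{j-1}^2$.

Apply Hoeffding's inequality and a union bound at each level, with failure probability $1/(nH(J+1))$. The total deviation is at most

$$C\sqrt{\frac{\log n}n}+C\sum_{j=1}^J\frac{2^{-j}}{k_{j-1}^2}\cdot\frac{2^{jp/2}+\sqrt{\log n}}{\sqrt n}.$$

Since $k_{j-1}\ge\max\{1,K2^{-(J-j+1)/8}\}$, this is at most

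$$C\sqrt{\frac{\log n}n}+\frac{C\,2^{J(p/2-1)}}{K^2\sqrt n}\sum_{j=1}^J2^{-(J-j)(p/2-5/4)}.$$

The last sum is bounded because $p\ge3$. Using $2^J\le2n^{1/p}$ and a union bound over $h$ completes the proof. ∎

**Lemma 5.** *Let $v$ be the value (8) of $\pi^*$. There is a constant $C_1=C_1(p,H,L)$ such that, with probability at least $1-1/n$, some sketch and some $w\in\operatorname{conv}\Lambda_{0,J}(x_0)$ satisfy $w\ge v_0(s_0)-C_1\epsilon\mathbf 1$.*

*Proof.* The balance of $v_h$ lies in $[-H,H]$. On a level-$j$ cube it varies by at most $8L_v\sqrt p\,2^{-j}\le\rho_j/2$. Inside an interval of length $2\rho_j$, a set of diameter at most $\rho_j/2$ fits in the left, middle or right half. Hence some sketch has the balance of $v_h(x)$ in $I_{h,j}(x)$ for all $h,j,x$. Fix this sketch.

By Hoeffding's inequality, with probability at least $1-1/n$,

$$\|(\hat P_hv_{h+1})(y)-(Pv_{h+1})(y)\|\le C\sqrt{\log n/n}\quad\text{for all }h<H,\ y\in\mathcal Y_n.$$

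Suppose that $\theta\cdot v_{h+1}\le\Lambda_{h+1,J}^\theta+\eta$ on $\mathcal S_n$ for all $\theta\in\Theta$. This holds with $\eta=0$ when $h+1=H$. Fix $x$ and take $a=[\pi^*(x)]$. For any $\bar a\in\bar{\mathcal A}_n$, put $y=[f(x,a,\bar a)]$. Then (8) and Lipschitz continuity give

$$v_h(x)\le g(x,a,\bar a)+(\hat P_hv_{h+1})(y)+\eta'\mathbf 1,\qquad\eta'=C\sqrt{\log n/n}.$$

Thus $v_h(x)-(\eta+\eta')\mathbf 1\in F_{h,J}(x)$, with witness $a$. Its balance lies in $I_{h,J}(x)$ and $k_J=K$, so (4) yields

$$\theta\cdot v_h(x)\le\Lambda_{h,J}^\theta(x)+\eta+\eta'+\rho_J/K^2.$$

Since $\rho_J\le\rho_0n^{-1/p}$, each step adds at most $C\epsilon$. At $h=0$, apply (7) and the bound $\|v_0(x_0)-v_0(s_0)\|\le C/n$. ∎

**Lemma 6.** *With probability at least $1-3/n$, the output $\hat\pi$ of NPL satisfies*

$$\underline J_r(\hat\pi)\ge\underline J_r(\pi^*)-C\epsilon,\qquad\underline J_u(\hat\pi)\ge b-C\epsilon.$$

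*Proof.* The chosen lists are independent of $\hat P_H$. By Lemma 3(b) and Hoeffding's inequality, with probability at least $1-1/n$,

$$\|(\hat P_H\phi_{h+1,\theta})(y)-(P\phi_{h+1,\theta})(y)\|\le C\epsilon\tag{9}$$

for all $h<H$, $y\in\mathcal Y_n$ and $\theta\in\Theta_n$. Fix data for which (9) and the events of Lemmas 4 and 5 hold. By Lemma 5 and line 2,

$$\hat w\ge(\underline J_r(\pi^*),b)-C_1\epsilon\mathbf 1.$$

Run $\hat\pi$ against any adversary, and condition on the history through $\bar a_h$. For $\theta\in\Theta_n$, the witness inequality (2) and Lemma 4 give

$$\theta\cdot\zeta\le(\hat P_h\Lambda_{h+1}^\theta)(y)\le(P\Lambda_{h+1}^\theta)(y)+C\epsilon=\theta\cdot(P\phi_{h+1,\theta})(y)+C\epsilon.$$

All vectors here are bounded by $C$. Approximating an arbitrary $\theta'\in\Theta$ by a point of $\Theta_n$ therefore gives

$$\theta'\cdot\zeta\le\max_{\theta\in\Theta_n}\theta'\cdot(P\phi_{h+1,\theta})(y)+C\epsilon.$$

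By (7), some mixture of the vectors $(P\phi_{h+1,\theta})(y)$ dominates $\zeta-C\epsilon\mathbf 1$. By (9), the mixture $q$ from line 6 has the same property, with a larger $C$.

The draw of $\theta$ is independent of $\omega_h$, and $x_{h+1}=y+[\omega_h]$. Using Lemma 1 to undo the rounding in $\zeta$, we obtain

$$\mathbb E[w_{h+1}\mid\text{history through }\bar a_h]\ge w_h-g(s_h,a_h,\bar a_h)-C\epsilon\mathbf 1.$$

Take expectations and sum over $h$. Since $w_H=0$ and $\mathbb Ew_0=\hat w$, every adversary satisfies $(J_r,J_u)\ge\hat w-C\epsilon\mathbf 1$. ∎

**Lemma 7.** *In the instance of Section V, let $\xi$ be uniform on $[-\ell,\ell]^N$. Every learner playing $M$-mode policies has $\mathbb E[R_T+V_T]\ge T\ell/(96M^2)$.*

*Proof.* We first identify the benchmark. The segments $\pm y_i+[-\ell,2\ell]e_1$ are at mutual distance at least $\ell$. So the rule

$$\pi^*(\omega+\alpha e_1)=\alpha,\qquad\omega\in\operatorname{supp}\nu_\xi,\quad\alpha\in[0,\ell],$$

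is well defined and $1$-Lipschitz. Extend it to a $1$-Lipschitz function on $\mathcal S$ by McShane's theorem, and clip it to $[0,\ell]$. This policy always plays $a_1=\bar a_0$, so both of its worst-case values equal $H/2$.

For any policy $\pi$, put $\Delta_r=H/2-\underline J_r(\pi)$ and $\Delta_u=H/2-\underline J_u(\pi)$. The constant adversaries $\ell$ and $0$ in (6) show that $\Delta_r,\Delta_u\ge0$. Thus $\pi^*$ solves (1), and playing $\pi$ costs exactly $\Delta_r+\Delta_u$. Against any constant adversary $\alpha\in[0,\ell]$, (6) gives

$$\mathbb E(a_1-\alpha)^2=\mathbb E[a_1^2-\alpha^2]+2\alpha\,\mathbb E[\alpha-a_1]\le2\ell(\Delta_u+\Delta_r).\tag{10}$$

Now run $\pi_t$ in an auxiliary episode, with $\alpha$ independent and uniform on $[0,\ell]$. Write its first noise vector as $\varsigma(y_i+\xi_ie_1)$, where $\varsigma=\pm1$. Then $s_1=\varsigma y_i+\tau e_1$, where $\tau=\varsigma\xi_i+\alpha$.

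Let $E$ be the event that $\tau\in[0,\ell]$ and the index $i$ appeared in none of the $H(t-1)$ earlier noise draws. The latter condition has probability at least $1-HT/N=1/2$. Given it, $\varsigma\xi_i$ is uniform on $[-\ell,\ell]$ and independent of the past and of $\alpha$. Hence $\Pr(E)\ge1/4$.

Condition on the earlier noise, the learner's internal randomness, and $(i,\varsigma,\tau)$. On $E$, the variable $\alpha$ is still uniform on $[0,\ell]$, because $\tau-\alpha\in[-\ell,\ell]$ for every such $\alpha$. The conditioning fixes $\pi_t$ and $s_1$. It therefore fixes the mean actions $\alpha_1,\dots,\alpha_M$ of the $M$ modes at $s_1$.

However the supervisor chooses the mode, Jensen's inequality bounds the conditional mean of $(a_1-\alpha)^2$ from below by

$$\mathbb E\min_m(\alpha_m-\alpha)^2\ge\int_0^{\ell/(2M)}2x\Big(1-\frac{2Mx}\ell\Big)dx=\frac{\ell^2}{12M^2}.$$

Together with (10), this gives $\mathbb E[\Delta_r+\Delta_u]\ge\ell/(96M^2)$ for each $\pi_t$. Summing over $t$ proves the lemma. The proof used only constant adversaries, so it applies to any adversary class containing them. ∎

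**Proof of Theorem 1.** *Lower bound.* Since $\ell\ge cT^{-1/p}$, Lemma 7 gives $\mathfrak R(T,M)\ge cT^{1-1/p}/M^2$.

For the term $\sqrt T$, keep $s_0,\chi_0,\chi_1$ from Section V. Take $\mathcal A=[-1,1]$, a singleton $\bar{\mathcal A}$, $u\equiv0$, $b=0$, and

$$f=ae_1-(1-\chi_0)e_2,\qquad r=\tfrac12+\tfrac18\chi_1(s)\,s^{(1)}\big(|s^{(3)}|-\tfrac12\big).$$

Let $\omega=\pm Be_3$, with a uniform sign and $B\sim\mathrm{Bernoulli}(\frac12+\varsigma\gamma)$. Here $\gamma=1/(4\sqrt{HT})$, and $\varsigma=\pm1$ is unknown. An episode has regret $\gamma(1-\varsigma\,\mathbb Ea_0)/8$.

The two laws of the full noise sequence have KL divergence at most $16\gamma^2HT=1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Averaged over $\varsigma$, each episode therefore costs at least $\gamma(1-1/\sqrt2)/8$, and $\mathfrak R(T,M)\ge c\sqrt T$. The larger of the two lower bounds is at least half their sum.

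*Upper bound.* If $M\ge C_2$, put $K=\lfloor M/C_2\rfloor$. Before episode $t$, run NPL with $n=\lfloor(t-1)/(H+1)\rfloor$, and play any Markov policy while $n<2$. The recovered noise vectors are i.i.d. regardless of the policies played. By Lemma 6, the expected cost of episode $t$ is at most

$$C\Big(\sqrt{\log(2t)/t}+t^{-1/p}/M^2\Big).$$

Summing over $t$ proves the bound.

If $M<C_2$, apply Theorem 2, proved independently below, with $\mu_t=f$, $\sigma_t=0$ and $\delta=1/T$. The factor $M^2\le C_2^2$ is absorbed into $C$. ∎

**Proof of Theorem 2.** The first episode costs at most $2H$. For $t\ge2$, let $n=t-1$, and let $\hat\nu_t$ be the empirical law of the residuals $s_{1,i}-\mu_{i-1}(z_{0,i})$, $i<t$.

For $p\ge3$, the empirical law of $n$ i.i.d. samples from any law on $\mathcal Y$ has expected Wasserstein-1 error at most $Cn^{-1/p}$ [12], [14]. Apply this bound and McDiarmid's inequality to the true noise vectors, and use calibration to compare them with the residuals. With probability at least $1-2\delta$, calibration holds and, for all $2\le t\le T$,

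$$W_1(\hat\nu_t,\nu)\le\kappa_t:=Cn^{-1/p}+C\sqrt{\frac{\log(T/\delta)}n}+\frac1n\sum_{i<t}\beta_i\|\sigma_{i-1}(z_{0,i})\|.$$

We work on this event. By Cauchy–Schwarz, the last term is at most $\beta_T\sqrt{\Gamma_T/n}$.

*The learner.* Let $\mathcal F_t$ consist of the $\mathcal Y$-valued maps $f'$ that are $L$-Lipschitz in each argument and satisfy $|f'-\mu_{t-1}|\le\beta_t\sigma_{t-1}$. Jointly choose $\pi_t\in\Pi$, $f_t\in\mathcal F_t$ and a law $\nu_t$ on $\mathcal Y$ with $W_1(\nu_t,\hat\nu_t)\le\kappa_t$. The choice maximizes the worst-case reward in the model $(f_t,\nu_t)$, subject to worst-case utility at least $b$ in that model. A maximizer exists by Arzelà–Ascoli and continuity of the values.

Let $v$ and $v'$ be the values (8) of $\pi_t$ in the true and the chosen model. Since $(\pi^*,f,\nu)$ is a candidate,

$$v'_0(s_0)\ge(\underline J_r(\pi^*),b).\tag{11}$$

Define the width $d_t(z)=\sup_{f'\in\mathcal F_t}\|f'(z)-f_t(z)\|$. It is $2L$-Lipschitz in each argument, and

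$$d_t(z)\le\min\{2\sqrt p,\ 2\beta_t\|\sigma_{t-1}(z)\|\}.$$

(Off our event, if there is no candidate, play arbitrarily and set $d_t=0$.) Writing $z=(s,\pi_t(s),\bar a)$, put

$$D_H=0,\qquad D_h(s)=\max_{\bar a}\big\{d_t(z)+(\nu_tD_{h+1})(f_t(z))\big\}.$$

The training adversary $\bar\pi_t$ plays a maximizer. As in Lemma 1, each $D_h$ is $C$-Lipschitz.

*Analysis.* Every $C$-Lipschitz function $\varphi$ satisfies

$$\big|(\nu\varphi)(f(z))-(\nu_t\varphi)(f_t(z))\big|\le C\big(d_t(z)+\kappa_t\big).\tag{12}$$

Applying (12) to each coordinate of $v_{h+1}$ gives, coordinatewise,

$$|v_h-v'_h|(s)\le\max_{\bar a}\Big\{C(d_t(z)+\kappa_t)+\big(\nu_t|v_{h+1}-v'_{h+1}|\big)(f_t(z))\Big\}.$$

By backward induction and (11), episode $t$ costs at most $C(D_0(s_0)+\kappa_t)$.

Next, apply (12) to $D_{h+1}$ along the trajectory actually played, and telescope. With $\mathbb E_t$ denoting expectation given the earlier episodes,

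$$D_0(s_0)\le C\,\mathbb E_t\sum_{h<H}d_t(z_{h,t})+C\kappa_t.$$

By the Azuma–Hoeffding and Cauchy–Schwarz inequalities, with probability at least $1-\delta$,

$$\sum_t\mathbb E_t\sum_{h<H}d_t(z_{h,t})\le2\beta_T\sqrt{HT\Gamma_T}+C\sqrt{T\log(1/\delta)}.$$

Adding $C\sum_t\kappa_t$ proves the theorem.

For $L$-Lipschitz Markov adversaries, run the same recursions for each fixed $\bar\pi$, without the minima and maxima, and let $\bar\pi_t$ maximize $D_0(s_0)$. The same bounds then hold uniformly over $\bar\pi$. ∎

**Proof of Proposition 1.** For $\theta\in\Theta$, define $U_H^\theta=0$ and

$$G_h^\theta(s,a)=\min_{\bar a}\big\{\theta\cdot g(s,a,\bar a)+(\nu U_{h+1}^\theta)(f(s,a,\bar a))\big\},\qquad U_h^\theta(s)=\max_aG_h^\theta(s,a).$$

These functions are $C$-Lipschitz in $(s,\theta)$. Define $\hat G,\hat U$ in the same way from the empirical law $\hat\nu$ of $n$ samples, and put $\eta=\sqrt{\log n/n}$.

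Apply Hoeffding's inequality on a $1/n$-net of the pairs $(y,\theta)$. With probability at least $1-1/n$, we have $|\hat\nu U_{h+1}^\theta-\nu U_{h+1}^\theta|\le C\eta$ uniformly. Backward induction then gives $|\hat G-G|\le C\eta$. Consequently, any Markov policy that uses only actions greedy for some $\hat G^{\theta'}$ with $\|\theta'-\theta\|\le2/n$ is $C\eta$-optimal for the reward $\theta\cdot g$.

If $b=0$, the greedy policy for $\theta=(1,0)$ has error $C\eta$.

If $|\bar{\mathcal A}|=1$, let $\pi^\theta$ be greedy for $\theta\in\Theta_n$, and interpolate the action distributions linearly between neighbouring grid points. The vector

$$\Delta(\theta)=(J_r,J_u)(\pi^\theta)-(J_r,J_u)(\pi^*)$$

is $Cn$-Lipschitz in $\theta$ and satisfies $\theta\cdot\Delta(\theta)\ge-C\eta$.

If its coordinates agree at some $\theta$, both are at least $-C\eta$ there. Otherwise, by continuity, the same coordinate is always the smaller one. Putting all the weight on that coordinate again gives $\Delta(\theta)\ge-C\eta\mathbf 1$. Rounding $\theta$ to $\Theta_{n^2}$ costs only $C/n$.

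Evaluate these $n^2+1$ policies by simulation on $n$ fresh noise sequences of length $H$. With probability at least $1-1/n$, all estimates are accurate to $C\eta$. Select the largest estimated reward among the policies with estimated utility at least $b-C\eta$. Its regret and violation are at most $C\eta$.

In both cases, take $n=\lfloor(t-1)/(H+1)\rfloor$ before episode $t$ and sum over $t$. ∎
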